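# On the Optimal Convergence Rate of Fixed Point Iterations in Curved Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how curvature changes the number of evaluations of a nonexpansive mapping needed to reach a residual $\varepsilon$, starting within distance $R$ of a fixed point. In every CAT(1) space, for $0<R<\pi/2$ and $0<\varepsilon<\pi$, a Halpern-type iteration with a moving anchor needs at most
$$\left\lceil \frac{\operatorname{artanh}\sin R}{\operatorname{artanh}\sin(\varepsilon/2)}\right\rceil-1$$
evaluations. This number is exactly optimal on spheres of large dimension, even among randomized methods. In every CAT(−1) space, for $R\ge1$ and $\varepsilon\le1$, a Halpern iteration with new weights needs at most $(R+\frac12\log R+2)/\varepsilon$ evaluations. In hyperbolic spaces of large dimension, every deterministic method needs at least $(R-\log2)/\varepsilon-1$. For large $R$, negative curvature therefore halves the cost $2R/\varepsilon$ known from Hilbert space.

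**Key words:** Halpern iteration, fixed point methods, CAT($\kappa$) spaces, oracle complexity, conic feasibility

## 1 Introduction

Let $(M,d)$ be a metric space and let $T:M\to M$ be nonexpansive. Suppose that the starting point $x_0$ lies within distance $R$ of a fixed point $x_*$. If $M$ is a Hilbert space, then the iteration of Halpern [7] with coefficients $1/(k+2)$,
$$x_{k+1}:=\tfrac1{k+2}x_0+\tfrac{k+1}{k+2}Tx_k, \tag{1}$$
satisfies
$$\tfrac12 d(x_k,Tx_k)\le \frac R{k+1}. \tag{2}$$
This was proved by Lieder [11] and, in an equivalent form, by Kim [8]. Park and Ryu [13] showed that no deterministic method does better. So exactly $\lceil 2R/\varepsilon\rceil-1$ evaluations of $T$ are needed to guarantee a residual $d(x,Tx)\le\varepsilon$.

Iteration (1) only uses geodesic segments, and it has been studied extensively in CAT($\kappa$) spaces, the metric spaces with curvature at most $\kappa$ in the sense of triangle comparison [2]. For $\kappa=0$, the argument of Sabach and Shtern [16] gives rates of order $1/k$, see [3, 6]. Pinto and Pischke [15] carried the fast Hilbert space rate of an adaptive variant of (1) over to this setting. These bounds also apply for $\kappa<0$, but do not profit from the curvature. For $\kappa>0$, convergence is due to Piątek [14], and explicit rates were obtained by proof mining in [10]. For the related problem of geodesically convex minimization in hyperbolic space, the complexity was recently found up to constant factors [5], and there negative curvature makes the problem harder.

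Here we ask what takes the place of (1) and (2) when $\kappa\neq0$. For $\kappa>0$ we find the exact optimal rate and an iteration attaining it. To our knowledge, this is the first exactly optimal fixed point method in a space of nonzero curvature. Its cost grows only logarithmically as $R$ approaches the critical radius, which leads to global bounds for mappings of the sphere and for homogeneous conic feasibility problems. For $\kappa<0$ we find the optimal deterministic rate asymptotically as $R\to\infty$.

The starting point is the shape of the dual solution in [11]: it is tridiagonal, so that only consecutive iterates are compared. We attach a weight to each point and replace squared distances by the cosine or hyperbolic cosine of the distance. A proof of the same shape then needs nothing but comparison geometry, provided that the iteration is changed. In positive curvature the anchor moves. In negative curvature it stays fixed, and its weights follow a hyperbolic cosine.

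## 2 Main Results

After rescaling the metric we may assume $\kappa=\pm1$. Write $(\operatorname{cs},\operatorname{sn})$ for $(\cos,\sin)$ if $\kappa=1$ and for $(\cosh,\sinh)$ if $\kappa=-1$. Define
$$\mu_1(t):=\operatorname{artanh}\sin t=\operatorname{arcosh}\frac1{\cos t},\qquad \mu_{-1}(t):=\arctan\sinh t=\arccos\frac1{\cosh t},$$
for $0\le t<\pi/2$ and $t\ge0$, respectively.

Throughout, $M$ is a CAT($\kappa$) space, $T:M\to M$ is nonexpansive, $Tx_*=x_*$, and $d(x_0,x_*)\le R$ with $R>0$. If $\kappa=1$, we assume $R<\pi/2$. The closed ball of radius $R$ about $x_*$ is then convex, uniquely geodesic [2, II.1.4] and invariant under $T$. All iterates lie in this ball.

A *weighted point* $X$ consists of a base point $x$ in the ball and a weight $|X|>0$. Positive scalars act on the weight. The weighted point $TX$ has base point $Tx$ and weight $|X|$. For $X,Y$ with base points $x,y$ put
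$$[X,Y]:=|X|\,|Y|\operatorname{cs}d(x,y).$$
The sum $X\oplus Y$ has weight $(|X|^2+2[X,Y]+|Y|^2)^{1/2}$. Its base point lies on the geodesic from $x$ to $y$, at the distance $t$ from $x$ given by
$$|X|\operatorname{sn}t=|Y|\operatorname{sn}(d(x,y)-t).$$
In other words, we identify the geodesic with an arc of the unit circle in the Euclidean plane ($\kappa=1$), or of the unit hyperbola in the Minkowski plane ($\kappa=-1$), and add vectors. For weighted points on one geodesic segment, $\oplus$ and $[\cdot,\cdot]$ therefore obey the usual rules of vector algebra.

**Theorem 2.1.** *Let $M$ be a CAT(1) space, $R<\pi/2$ and $0<\varepsilon<\pi$. Put $c:=\cos(\varepsilon/2)$ and $s:=\sin(\varepsilon/2)$. Let $A_0=X_0$ be the point $x_0$ with weight one, and define*
$$X_{j+1}:=\tfrac1c\,(A_j\oplus TX_j),\qquad A_{j+1}:=\tfrac1c\,(A_j\oplus s^2\,TX_j). \tag{3}$$
*Then the base point $x_k$ of $X_k$ satisfies*
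$$d(x_k,Tx_k)\le\varepsilon\qquad\text{whenever}\qquad \mu_1(\varepsilon/2)\ge\frac{\mu_1(R)}{k+1}. \tag{4}$$

**Theorem 2.2.** *Let $M$ be a CAT(−1) space, $k\in\mathbb N_0$ and $\omega>R/(k+1)$. Let $A$ be the point $x_0$ with weight one, and define*
$$a_j:=\frac{\cosh((k+\frac12-j)\omega)}{\cosh(\omega/2)},\qquad X_0:=a_0A,\qquad X_j:=a_jA\oplus TX_{j-1}\quad(1\le j\le k). \tag{5}$$
*Then the base point $x_k$ of $X_k$ satisfies*
$$\tanh\frac{d(x_k,Tx_k)}2\le\tanh\frac\omega2\cdot\left(1-\frac{\sinh^2R}{\sinh^2((k+1)\omega)}\right)^{-1/2}. \tag{6}$$

For the lower bounds, let $M_\kappa^D$ be the $D$-dimensional unit sphere ($\kappa=1$) or hyperbolic space ($\kappa=-1$). A *method with $k$ evaluations* knows $x_0$ and $R$, evaluates $T$ at $k$ adaptively chosen points of $M_\kappa^D$, and outputs one further point. There is no restriction on how these points are computed. Both (3) and (5) produce $x_k$ with $k$ evaluations.

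**Theorem 2.3.** *Let $k\in\mathbb N_0$ and $R>0$, with $R<\pi/2$ if $\kappa=1$. Define $r$ by*
$$\mu_\kappa(r/2)=\frac{\mu_\kappa(R)}{k+1}. \tag{7}$$

*(a) Let $D\ge2k+2$. For every deterministic method with $k$ evaluations there is an isometry $T$ of $M_\kappa^D$, with a fixed point at distance $R$ from $x_0$, for which the output has residual at least $r$.*

*(b) For $\kappa=-1$, statement (a) also holds with $r$ replaced by $(\log\cosh R)/(k+1)$ and "isometry" replaced by "nonexpansive mapping".*

*(c) Let $\kappa=1$, $\varepsilon<r$ and $\eta>0$. There is a dimension $D$ such that every randomized method with $k$ evaluations reaches residual at most $\varepsilon$ with probability at most $\eta$, for some isometry of $M_1^D$ with a fixed point at distance $R$ from $x_0$.*

Let $N_\kappa(\varepsilon,R)$ be the least $k$ such that, in every dimension, some deterministic method with $k$ evaluations guarantees residual at most $\varepsilon$.

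**Corollary 2.1.** *For $0<R<\pi/2$ and $0<\varepsilon<\pi$,*
$$N_1(\varepsilon,R)=\left\lceil\frac{\mu_1(R)}{\mu_1(\varepsilon/2)}\right\rceil-1. \tag{8}$$
*For $R\ge1$ and $0<\varepsilon\le1$,*
$$\frac{R-\log2}{\varepsilon}-1\le N_{-1}(\varepsilon,R)\le\frac{R+\frac12\log R+2}{\varepsilon}. \tag{9}$$
*The upper bounds hold in every CAT(1) space and every CAT(−1) space, respectively.*

**Remark 2.1.** Since $\mu_\kappa(t)=t+O(t^3)$, relation (4) turns into (2) at small scales. In that limit $s=0$, $c=1$ and weights simply add, so (3) turns into (1). Likewise, $\omega=\sqrt2R/(k+1)$ in (6) gives $\tanh(d(x_k,Tx_k)/2)\le R/(k+1)$. Iteration (3) depends only on $\varepsilon$. It attains (8) for all $R<\pi/2$ at once, and all later iterates keep the accuracy $\varepsilon$.

**Remark 2.2.** On the unit sphere of a Hilbert space, weighted points are nonzero vectors and (3) is equivalent to
$$X_{j+1}=\tfrac1c(X_j+TX_j)-TX_{j-1},\qquad TX_{-1}:=0.$$
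For linear $T$ this is a Chebyshev recurrence, whose accelerating effect is classical. Theorem 2.1 shows that this particular form of the recurrence loses nothing when the mapping and the space are nonlinear. Moving anchors of a different kind were used for Euclidean minimax problems in [1]. Weighted points for $\kappa=1$ are the points of the Euclidean cone over the ball, which was applied to the existence of fixed points in [18].

The proofs of the upper bounds rest on two rules.

**Lemma 2.1.** *For weighted points $X,Y,Z$ and $\kappa=1$,*
$$[X\oplus Y,Z]\ge[X,Z]+[Y,Z],\qquad [TX,TY]\ge[X,Y]. \tag{10}$$
*For $\kappa=-1$ both inequalities hold in the opposite direction.*

*Proof.* The second rule is nonexpansiveness, since $\cos$ decreases on $[0,\pi]$ and $\cosh$ increases on $[0,\infty)$.

For $\kappa=-1$, place a comparison triangle for the three base points in the hyperboloid model. There $\oplus$ is vector addition and $[\cdot,\cdot]$ is bilinear, so the first rule is an equality. By the CAT(−1) inequality, the left-hand side can only be smaller in $M$.

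For $\kappa=1$, the cone with metric $\rho(X,Y)^2:=|X|^2+|Y|^2-2[X,Y]$ is CAT(0) by Berestovskii's theorem [2, II.3.14]. The midpoint of $X$ and $Y$ is $W:=\frac12(X\oplus Y)$. Expanding the midpoint inequality
$$\rho(W,Z)^2\le\tfrac12\rho(X,Z)^2+\tfrac12\rho(Y,Z)^2-\tfrac14\rho(X,Y)^2$$
gives the first rule. $\square$

**Proof of Theorem 2.1, based on a moving anchor:**

Put $Y_j:=TX_j$ and
$$V_j:=|A_j|^2+[A_j,Y_j]-[A_j,X_j]-[X_j,Y_j]+c^2|X_j|^2.$$
From $A_0=X_0$ we get $V_0=c^2$. We first show $V_{j+1}\le V_j$.

The weighted points $A_j,A_{j+1},X_{j+1},Y_j$ lie on one geodesic segment, and (3) gives
$$X_{j+1}=A_{j+1}\oplus cY_j,\qquad cX_{j+1}=A_j\oplus Y_j. \tag{11}$$
Applying the first rule in (10), then the second, and then the first again yields
$$\begin{aligned}
[X_{j+1},Y_{j+1}]-[A_{j+1},Y_{j+1}]&\ge c\,[Y_j,Y_{j+1}]\\
&\ge c\,[X_j,X_{j+1}]\ge[A_j,X_j]+[X_j,Y_j].
\end{aligned}\tag{12}$$
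The other terms of $V_{j+1}$ are computed exactly on the segment:
$$|A_{j+1}|^2-[A_{j+1},X_{j+1}]=-c\,[A_{j+1},Y_j]=-[A_j,Y_j]-s^2|Y_j|^2,$$
$$c^2|X_{j+1}|^2=|A_j|^2+2[A_j,Y_j]+|Y_j|^2.$$
Because $|Y_j|=|X_j|$, these two lines add up to $|A_j|^2+[A_j,Y_j]+c^2|X_j|^2$. Subtracting (12) gives $V_{j+1}\le V_j$, and hence
$$V_k\le c^2. \tag{13}$$

Next, let $P$ be the point $x_*$ with weight one, and put $\alpha_j:=[A_j,P]$ and $\xi_j:=s[X_j,P]$. Since $TP=P$, we have $[Y_j,P]\ge[X_j,P]$. For $\theta:=\mu_1(\varepsilon/2)$ we have $\cosh\theta=1/c$ and $\sinh\theta=s/c$. So (3) and (10) imply
$$\alpha_{j+1}\ge\alpha_j\cosh\theta+\xi_j\sinh\theta,\qquad \xi_{j+1}\ge\alpha_j\sinh\theta+\xi_j\cosh\theta.$$
Initially $\alpha_0\ge\cos R$ and $\xi_0\ge s\cos R$. Induction gives
$$\alpha_j\ge c\cos R\,\cosh((j+1)\theta),\qquad \xi_j\ge c\cos R\,\sinh((j+1)\theta).$$
The condition in (4) says that $\cosh((k+1)\theta)\ge1/\cos R$. Therefore
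$$\alpha_k\ge c. \tag{14}$$

It remains to combine (13) and (14). We drop the index $k$ and consider
$$Z:=A\oplus\tfrac12Y,\qquad Z':=\tfrac12X\oplus\alpha P.$$
By the definition of $\oplus$, and by (10) applied in both arguments,
$$\begin{aligned}
|Z|^2+|Z'|^2&=|A|^2+[A,Y]+\tfrac12|X|^2+\alpha[X,P]+\alpha^2,\\
2[Z,Z']&\ge[A,X]+2\alpha^2+\tfrac12[X,Y]+\alpha[Y,P].
\end{aligned}$$
Now $2[Z,Z']\le|Z|^2+|Z'|^2$ and $[Y,P]\ge[X,P]$. It follows that
$$\begin{aligned}
\alpha^2&\le|A|^2+[A,Y]-[A,X]+\tfrac12|X|^2-\tfrac12[X,Y]\\
&=V_k+|X|^2\left(\cos^2\frac{d(x_k,Tx_k)}2-c^2\right).
\end{aligned}$$
By (13) and (14), $\alpha^2\ge V_k$. The last bracket is thus nonnegative, which is (4). $\square$

**Proof of Theorem 2.2, based on a fixed anchor:**

We use the formula for $a_j$ also for $j=-1$ and $j=k+1$. With $S:=\sinh((k+1)\omega)$, the addition theorems give
$$a_{j+1}+a_{j-1}=2a_j\cosh\omega,\qquad a_k=a_{k+1}=1,\qquad a_{-1}a_0=1+\frac{S^2}{\cosh^2(\omega/2)}. \tag{15}$$
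Put $Y_j:=TX_j$ and
$$V_j:=[X_j,Y_j]-|X_j|^2\cosh\omega-a_j[A,Y_j]+a_{j+1}[A,X_j]-\tfrac12a_ja_{j+1}.$$
Then $V_0=\frac12a_0a_1-a_0^2\cosh\omega=-\frac12a_{-1}a_0$. For $1\le j\le k$, Lemma 2.1 gives the analogue of (12),
$$[X_j,Y_j]-a_j[A,Y_j]\le[Y_{j-1},Y_j]\le[X_{j-1},X_j]\le a_j[A,X_{j-1}]+[X_{j-1},Y_{j-1}].$$
With $\tau:=[A,Y_{j-1}]$ we also have the identities
$$[A,X_j]=a_j+\tau,\qquad |X_j|^2=|X_{j-1}|^2+2a_j\tau+a_j^2.$$
Inserting these relations leads to
$$V_j-V_{j-1}\le\left(\tau+\tfrac12a_j\right)(a_{j+1}+a_{j-1}-2a_j\cosh\omega)=0.$$
Write $x:=x_k$, $y:=Tx_k$, $r:=d(x,y)$ and $m:=|X_k|$. By (15), the inequality $V_k\le V_0$ reads
$$(\cosh r-\cosh\omega)\,m^2+\frac{S^2}{2\cosh^2(\omega/2)}\le m\,\big(\cosh d(x_0,y)-\cosh d(x_0,x)\big). \tag{16}$$

If $r\le\omega$, then (6) is clear, so assume $r>\omega$. We claim that
$$\cosh d(x_0,y)-\cosh d(x_0,x)\le2\sinh(r/2)\sinh R. \tag{17}$$
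By the four-point condition [2, II.1.11], the quadrilateral $x_0,x,y,x_*$ has a counterpart in the hyperbolic plane with the same four side lengths and with diagonals that are at least as long. Passing to it does not decrease the left-hand side of (17), and it preserves the inequality $d(y,x_*)\le d(x,x_*)$.

In the hyperboloid model of the plane, the vector $y-x$ is normal to the bisector of $x$ and $y$ and has length $2\sinh(r/2)$. Hence every point $z$ satisfies
$$\cosh d(z,y)-\cosh d(z,x)=2\sinh(r/2)\sinh h(z),$$
where $h$ is the signed distance to the bisector, positive on the side of $x$. Since $h(x_*)\le0$, we have $h(x_0)\le R$. This proves (17).

By (16) and (17), the quadratic
$$2\left(\sinh^2\tfrac r2-\sinh^2\tfrac\omega2\right)t^2-2t\sinh\tfrac r2\,\sinh R+\frac{S^2}{2\cosh^2(\omega/2)}$$
is nonpositive at $t=m$. Its leading coefficient is positive, so its discriminant is nonnegative:
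$$\frac{\sinh^2R}{S^2}\ge\frac1{\cosh^2(\omega/2)}\left(1-\frac{\sinh^2(\omega/2)}{\sinh^2(r/2)}\right)=1-\frac{\tanh^2(\omega/2)}{\tanh^2(r/2)}. \tag{18}$$
Solving for $\tanh(r/2)$ gives (6). $\square$

Theorem 2.3 is proved in Sections 3 and 5.

**Proof of Corollary 2.1:**

If the condition in (4) fails, then the number $r$ in (7) exceeds $\varepsilon$. So Theorems 2.1 and 2.3(a) give (8). The lower bound in (9) follows from Theorem 2.3(b) and $\log\cosh R\ge R-\log2$.

For the upper bound, take $k+1:=\lceil(R+\frac12\log R+2)/\varepsilon\rceil$ and $\omega:=\varepsilon R/(R+1)$. From $1+\log R\le R$ we obtain
$$(k+1)\omega\ge R+\tfrac12(1+\log R).$$
Since $\sinh(R+t)\ge e^t\sinh R$ for $t\ge0$, the left-hand side of (18) is at most $1/(eR)$. Suppose that $r>\varepsilon$. By convexity, $\sinh(\omega/2)/\sinh(r/2)\le R/(R+1)$. The middle term of (18) is then at least
$$\frac1{(R+1)\cosh^2(1/2)}\ge\frac1{2R\cosh^2(1/2)}>\frac1{eR},$$
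a contradiction. $\square$

On a sphere, the logarithmic growth of $\mu_1$ makes the restriction $R<\pi/2$ harmless. Part (a) of the next result is a nonlinear counterpart of the random-start bound for the Lanczos method [9].

**Corollary 2.2.** *Let $0<\delta<1$ and run (3) with $s=\delta$ twice, from $x_0$ and from $-x_0$.*

*(a) Let $T$ be a nonexpansive self-mapping of the unit sphere of $\mathbb R^m$, $m\ge3$, that has a fixed point. Let $x_0$ be uniformly distributed and $0<\eta<1$. If $k+1\ge\delta^{-1}\log(2\sqrt m/\eta)$, then with probability at least $1-\eta$ one of the two runs satisfies $\frac12\|x_k-Tx_k\|\le\delta$.*

*(b) Let $\mathcal K$ be $\mathbb R^m_+$ or the cone of positive semidefinite $m\times m$ matrices with the Frobenius norm, $m\ge2$. Let $e$ be the all-ones vector or the identity matrix, and let $L$ be a linear subspace. Put $T:=(2\Pi_L-I)(2\Pi_{\mathcal K}-I)$, where $\Pi$ denotes orthogonal projection, and $x_0:=e/\sqrt m$. If $k+1\ge\log(4m)/(2\delta)$, then for one of the two runs the points $a:=\Pi_{\mathcal K}(x_k)$ and $b:=\Pi_{\mathcal K}(-x_k)$ of $\mathcal K$ satisfy*
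$$\langle a,b\rangle=0,\qquad\|a\|^2+\|b\|^2=1,\qquad\operatorname{dist}(a,L)^2+\operatorname{dist}(b,L^\perp)^2\le\delta^2.$$

*Proof.* On the sphere, $\frac12\|x-Tx\|=\sin(d(x,Tx)/2)$. Moreover, $\mu_1(\varepsilon/2)=\operatorname{artanh}\delta\ge\delta$ and $\mu_1(R)\le\log(2/\cos R)$.

(a) The density of $\langle x_0,x_*\rangle$ is at most $\sqrt{m/(2\pi)}$. So with probability at least $1-\eta$, Theorem 2.1 applies to one of the runs with $\cos R=\eta/\sqrt m$.

(b) Every $x$ decomposes as $x=a-b$ with $a=\Pi_{\mathcal K}x$, $b=\Pi_{\mathcal K}(-x)$ and $\langle a,b\rangle=0$. Then $Tx=(2\Pi_L-I)(a+b)$. Hence the nonexpansive mapping $T$ preserves norms, and
$$\tfrac12(x-Tx)=\Pi_{L^\perp}a-\Pi_Lb.$$
The squared norm of this vector is $\operatorname{dist}(a,L)^2+\operatorname{dist}(b,L^\perp)^2$. By separation, there is a unit vector $v$ in $\mathcal K\cap L$ or in $\mathcal K\cap L^\perp$. Accordingly $v$ or $-v$ is a fixed point. Since $\langle e,v\rangle\ge1$, Theorem 2.1 applies to one of the runs with $\cos R=1/\sqrt m$. $\square$

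For comparison, one may apply (1) in the ambient space with the fixed point $(\cos R)x_*$ and normalize the result. Then (2) and $\|x_k\|\ge\cos R$ give the guarantee in (b) only for $k+1\ge\sqrt{m-1}/\delta$.

## 3 Tightness

Equip $\mathbb R^{D+1}$ with the bilinear form
$$[X,Y]:=X_0Y_0+\kappa\sum_{i\ge1}X_iY_i.$$
Subscripts on vectors $X,Y$ now denote coordinates. Then $M_\kappa^D$ is the set $[x,x]=1$, restricted to the upper sheet if $\kappa=-1$, and $[x,y]=\operatorname{cs}d(x,y)$. Orthogonality refers to this form. Put $n:=k+1$.

Both examples below provide a copy $E$ of $(\mathbb R^{n+1},[\cdot,\cdot])$, a point $u\in M_\kappa^n\subset E$, a subspace $K\subset E$ and a form-preserving linear map $U:K\to E$ with $Uu\in M_\kappa^n$. The vectors $u,Uu,\dots,U^ku$ are a basis of $K$, and
$$\kappa\big([X,UX]-\operatorname{cs}r\,[X,X]\big)\le0\qquad\text{for all }X\in K. \tag{19}$$
So $U$ moves every point of $K\cap M_\kappa^n$ by at least $r$. The following lemma extends this bound from $K$ to arbitrary methods. It adapts the resisting oracle of Nemirovsky [12], see also [13], and is proved in Section 5.

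**Lemma 3.1.** *In this situation, let $D\ge2k+2$ and fix a deterministic method with $k$ evaluations on $M_\kappa^D$. Then there is a form-preserving linear map $J:E\to\mathbb R^{D+1}$ with $Ju=x_0$ such that the output has residual at least $r$ for every $T$ satisfying*
$$T(JX+f)=JUX-f\qquad\text{whenever } X\in K,\ f\perp JE,\ JX+f\in M_\kappa^D. \tag{20}$$

**Example 3.1.** This example proves Theorem 2.3(a). Let $r$ be given by (7), and put
$$c:=\operatorname{cs}(r/2),\qquad s:=\operatorname{sn}(r/2),\qquad\theta:=\mu_\kappa(r/2).$$
Let $C_n$ be the Chebyshev polynomial of the first kind of degree $n$, with zeros $t_l=\cos\frac{(2l-1)\pi}{2n}$, $1\le l\le n$.

The pair $(1/c,s/c)$ equals $(\cosh\theta,\sinh\theta)$ for $\kappa=1$ and $(\cos\theta,\sin\theta)$ for $\kappa=-1$. Since $n\theta=\mu_\kappa(R)$, in both cases
$$C_n(1/c)=\frac1{\operatorname{cs}R},\qquad\frac{C_n'(1/c)}{C_n(1/c)}=\frac{nc\operatorname{sn}R}{s}. \tag{21}$$
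We also have $c|t_l|<1$. This is clear for $\kappa=1$, and for $\kappa=-1$ it follows from $\theta<\pi/(2n)$. Define $\varphi_l\in(0,2\pi)$, $z_l$ and $w_l$ by
$$\cos\frac{\varphi_l}2=ct_l,\qquad z_l:=e^{i\varphi_l},\qquad w_l:=\frac{s\operatorname{sn}R}{n(1-c^2t_l^2)}.$$
By the symmetry of the zeros and by (21),
$$\sum_l\frac1{1-c^2t_l^2}=\sum_l\frac1{1-ct_l}=\frac{C_n'(1/c)}{c\,C_n(1/c)}=\frac{n\operatorname{sn}R}s.$$
Hence $\sum_lw_l=\operatorname{sn}^2R$.

Because $C_n$ has the parity of $n$, the formula
$$F(e^{i\varphi}):=e^{in\varphi/2}\,C_n\big(\cos(\varphi/2)/c\big)$$
defines a real polynomial $F$ of degree $n$. Its zeros are the distinct numbers $z_l$. From $|C_n'(t_l)|=n/\sqrt{1-t_l^2}$ and $|1-z_l|=2\sin(\varphi_l/2)$ we get
$$|1-z_l|\,|F'(z_l)|=\frac{n(1-c^2t_l^2)}{c\sqrt{1-t_l^2}}.$$
For any polynomial $Q$ of degree at most $k$, Lagrange interpolation at the $z_l$ now gives
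$$|Q(1)|=\left|\sum_l\frac{F(1)\,Q(z_l)}{(1-z_l)F'(z_l)}\right|\le\frac c{s\operatorname{sn}R\operatorname{cs}R}\sum_lw_l\sqrt{1-t_l^2}\;|Q(z_l)|.$$
By the Cauchy–Schwarz inequality,
$$s^2\operatorname{cs}^2R\;|Q(1)|^2\le c^2\sum_lw_l(1-t_l^2)|Q(z_l)|^2. \tag{22}$$

On the real space $\mathbb R\times\mathbb C^n$ with the form $X_0Y_0+\kappa\operatorname{Re}\sum_lX_l\overline{Y_l}$, define
$$U:=\operatorname{Diag}(1,z_1,\dots,z_n),\qquad u:=(\operatorname{cs}R,\sqrt{w_1},\dots,\sqrt{w_n}),\qquad p:=(1,0,\dots,0).$$
Then $[u,u]=1$, $Up=p$ and $d(u,p)=R$. Let $E$ consist of all $Q(U)u$ with real polynomials $Q$, and let $K$ be the subspace given by $\deg Q\le k$. The minimal polynomial of $u$ is $(z-1)F(z)$, so $\dim E=n+1$. The space $E$ contains $p$, which is a multiple of $F(U)u$.

For $X=Q(U)u\in K$, the left-hand side of (19) equals
$$\kappa(1-\operatorname{cs}r)\operatorname{cs}^2R\;Q(1)^2+\sum_lw_l(\cos\varphi_l-\operatorname{cs}r)|Q(z_l)|^2.$$
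Here $\kappa(1-\operatorname{cs}r)=2s^2$ and $\cos\varphi_l-\operatorname{cs}r=-2c^2(1-t_l^2)$. So (19) follows from (22).

Since $U$ maps $E$ onto itself, formula (20) with $X$ ranging over all of $E$ defines an isometry of $M_\kappa^D$. It fixes $Jp$, which has distance $R$ from $x_0$. Lemma 3.1 completes the proof. $\square$

As $\mu_{-1}<\pi/2$, the residual in Example 3.1 stays bounded in hyperbolic space when $k\ge1$ is fixed and $R\to\infty$. For large $R$, a harder mapping is one that acts like a hyperbolic translation wherever the method looks.

**Example 3.2.** This example proves Theorem 2.3(b). Let $\kappa=-1$ and
$$r:=\frac{\log\cosh R}n,\qquad\lambda:=e^r,\qquad\gamma:=\sqrt{\lambda^2-1}.$$
Let $e_0,\dots,e_n$ be the standard basis of $E:=\mathbb R^{n+1}$. Put $u:=e_0$ and $K:=\operatorname{span}(e_0,\dots,e_k)$, and define the form-preserving map $U$ by
$$Ue_0:=\lambda e_0+\gamma e_1,\qquad Ue_i:=e_{i+1}\quad(1\le i\le k).$$
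For $X\in K$ put $b_0:=\gamma X_0$, $b_i:=X_i$ for $1\le i\le k$, and $b_n:=0$. Using $\lambda-\cosh r=\gamma^2/(2\lambda)$ we find
$$[X,UX]-\cosh r\,[X,X]=\frac1{2\lambda}\sum_{i=0}^k(b_i-\lambda b_{i+1})^2\ge0.$$
This is (19). Now consider
$$p:=\lambda^n\Big(e_0+\gamma\sum_{i=1}^n\lambda^{-i}e_i\Big)\notin K.$$
Summing a geometric series gives $[p,p]=1$, and $[u,p]=\lambda^n=\cosh R$. For $X\in K$,
$$[UX,p]=\lambda^n\Big(\big(\lambda-\tfrac{\gamma^2}\lambda\big)X_0-\gamma\sum_{i=1}^k\lambda^{-i-1}X_i\Big)=\frac{[X,p]}\lambda.$$

The partial mapping (20) preserves distances. By the last identity it brings every point of its domain closer to $Jp$. It therefore remains nonexpansive if we add $T(Jp):=Jp$. By Valentine's theorem [17], every nonexpansive mapping from a subset of $M_{-1}^D$ to $M_{-1}^D$ has a nonexpansive extension to the whole space. Lemma 3.1 applies to such an extension. $\square$

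## 4 Conclusions

In curvature at most one and for $R<\pi/2$, the estimate (2) becomes
$$\mu_1\big(\tfrac12d(x_k,Tx_k)\big)\le\frac{\mu_1(R)}{k+1}.$$
It is achieved by (3) with the corresponding value of $\varepsilon$, and no method improves it independently of the dimension. Arbitrary nonexpansive mappings of CAT(1) spaces are thus no harder in the worst case than isometries of a sphere.

In hyperbolic space the isometries of Example 3.1 are far from the worst case when $R$ is large. By (9), for each $\varepsilon\le1$ the optimal deterministic cost is $(1+o(1))R/\varepsilon$ as $R\to\infty$, half the cost in Hilbert space. We have not determined $N_{-1}(\varepsilon,R)$ exactly, and we do not know whether the term $\frac12\log R$ in (9) is necessary.

## 5 Appendix, from Krylov subspaces to arbitrary methods

**Proof of Lemma 3.1:**

Put $K_j:=\operatorname{span}(u,\dots,U^ju)$ for $j\le k$. Choose an orthogonal basis $v_0=u,v_1,\dots,v_n$ of $E$ such that $[v_i,v_i]=\kappa$ for $i\ge1$ and $K_j=\operatorname{span}(v_0,\dots,v_j)$. Denote the queries by $q_0,\dots,q_{k-1}$ and the output by $q_k$. We construct $J$ while the method runs, starting with $Jv_0:=x_0$.

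When $q_j$ is announced, $0\le j\le k$, the map $J$ is already defined on $K_j$. Choose $Jv_{j+1}$ orthogonal to $Jv_0,\dots,Jv_j$ and to $q_0,\dots,q_j$, with $[Jv_{j+1},Jv_{j+1}]=\kappa$. This is possible because there are at most $2k+2\le D$ linear conditions in $\mathbb R^{D+1}$, and $\kappa[\cdot,\cdot]$ is positive definite on $x_0^\perp$. Decompose
$$q_j=JX+f,\qquad X\in K_j,\quad f\perp JK_j.$$
If $j<k$, answer with $JUX-f$, which is defined since $UX\in K_{j+1}$.

Every $Jv_i$ with $i>j$ is orthogonal to both $q_j$ and $JX$. So $f\perp JE$ for the final map $J$, and all answers agree with (20). On any $T$ satisfying (20), the method therefore produces the same output $q_k=JX+f$ with $X\in K$ and $f\perp JE$. By (19) and $\kappa[f,f]\ge0$,
$$\kappa\big([q_k,Tq_k]-\operatorname{cs}r\big)=\kappa\big([X,UX]-\operatorname{cs}r\,[X,X]\big)-(1+\operatorname{cs}r)\,\kappa[f,f]\le0.$$
This means $d(q_k,Tq_k)\ge r$. $\square$

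**Proof of Theorem 2.3(c):**

We use the idea, known from [4], that on a randomly rotated linear problem an adaptive method is no stronger than a block Krylov method.

For a large integer $m$, let $H:=\mathbb R\times(\mathbb C^n)^m$ and $D:=2nm$. Let $U$ act as the identity on $\mathbb R$ and as $\operatorname{Diag}(z_1,\dots,z_n)$ on each copy of $\mathbb C^n$. Place $u$ and $p$ from Example 3.1 in the product of $\mathbb R$ and the first copy, and identify $u$ with $x_0$. Let $O$ be uniformly distributed among the orthogonal maps of $H$ that fix $u$. Then $T:=OUO^{-1}$ fixes $Op$, which has distance $R$ from $x_0$.

Condition on the random choices of the method. We expose $O$ step by step on a growing subspace $W$, initially $\operatorname{span}(u)$. Given everything exposed so far, $O$ maps $W^\perp$ to $(OW)^\perp$ by a uniformly distributed isometry.

When $q_j$ is announced, $O^{-1}q_j$ is therefore a known vector of $W$ plus a known multiple of a uniformly distributed unit vector of $W^\perp$. Generate this unit vector by projecting and normalizing a fresh Gaussian vector $g_j\sim\mathcal N(0,I/D)$, and add $O^{-1}q_j$ to $W$. If $j<k$, also add $UO^{-1}q_j$ to $W$ and expose $O$ there, which determines the answer $Tq_j$.

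By induction, $O^{-1}q_j$ lies in the span of the vectors $U^iu$ and $U^ig_t$ with $0\le i,t\le j$. In particular, $O^{-1}q_k$ has the form
$$X=Q(U)u+\sum_{t=0}^kQ_t(U)g_t \tag{23}$$
with real polynomials $Q,Q_0,\dots,Q_k$ of degree at most $k$.

Regard $\|X\|^2$ and $\langle X,UX\rangle-\cos r\,\|X\|^2$ as quadratic forms in the coefficients of these polynomials. The number of coefficients does not depend on $m$. By the law of large numbers, as $m\to\infty$ the two forms converge in probability to
$$\|Q(U)u\|^2+\frac1n\sum_{t,l}|Q_t(z_l)|^2$$
and
$$\langle Q(U)u,UQ(U)u\rangle-\cos r\,\|Q(U)u\|^2+\frac1n\sum_{t,l}(\cos\varphi_l-\cos r)|Q_t(z_l)|^2.$$
The first limit is positive definite, because a nonzero polynomial of degree at most $k$ cannot vanish at all $k+1$ points $z_l$. The second is negative semidefinite, by (19) and $\cos\varphi_l<\cos r$.

Since $\cos\varepsilon>\cos r$, it follows that with probability tending to one, every nonzero $X$ of the form (23) satisfies $\langle X,UX\rangle<\cos\varepsilon\,\|X\|^2$. This event depends only on $g_0,\dots,g_k$, and on it $d(q_k,Tq_k)>\varepsilon$.

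For large $m$, chosen independently of the method, the probability of success is thus at most $\eta$ when averaged over $O$ and the random choices of the method. Hence it is at most $\eta$ for some fixed $O$. $\square$
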